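\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{State dependent networks with long memory\\ in critical loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

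\begin{abstract}
\noindent We prove a heavy traffic limit theorem for open single class queueing networks in which the rates depend on the scaled queue lengths at leading order and the primitives may have long memory. The limits of the primitives are independent. They may be fractional Brownian motions with arbitrary Hurst indices, other Gaussian moving averages with regular kernels, or Hermite processes of any order. We assume that the scaled rates are bounded above and away from zero, that their limits and the limit drift are Lipschitz, and that the primitives asymptotically do not anticipate their innovations. The limit solves an obliquely reflected equation in which each noise runs on its own state dependent clock. The main step is to show that nonanticipating solutions of this equation are unique in law. We give applications to generalised Jackson networks with long-range dependent or antipersistent data, and to networks fed by heavy-tailed sessions.
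\end{abstract}

\noindent {\it Keywords: State dependent networks, long-range dependence, fractional Brownian motion, Hermite processes, multiple time change, uniqueness in law}

\noindent {\it AMS Subject Classifications:} Primary 60F17; secondary 60K25, 60G22, 60H20

\section{Introduction}\label{intro}

Traffic in communication and service networks is often regulated by feedback: sources and servers adjust their speeds to the backlog. It also often has long memory, so that its fluctuations are better described by fractional Brownian motion than by Brownian motion (cf.\ \cite{LTWW,MRRS}). Each of the two features has its own heavy traffic theory. This paper deals with networks that have both.

We use the model of Lee and Puhalskii \cite{LP}. It is an open network of $K$ single server stations with unlimited buffers. Every arrival stream and every server is described by a primitive counting process, which is run on a clock whose speed is a function of the queue-length vector. In the $n$-th network the speeds are of order $n$ and the queues are of order $b_n$, where typically $b_n=n^H$ for a Hurst index $H$. We let the leading terms of the speeds vary over queue lengths of order $b_n$. The feedback then acts on the noise as well as on the drift.

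We show that in critical loading the scaled queue-length processes converge in distribution to the solution of
\begin{equation}\label{intro1}
X(t)=X(0)+\int_0^t a(X(s))\,ds+\sum_{k=1}^m Z_k\Bigl(\int_0^t\beta_k(X(s))\,ds\Bigr)+RY(t).
\end{equation}
Here the $Z_k$ are the limits of the primitives and $RY$ is the oblique reflection term. The functions $a$ and $\beta_k$ are Lipschitz, and the $\beta_k$ are bounded above and away from zero. The $Z_k$ are causal functionals of independent Brownian innovations, taken from a class which contains the fractional Brownian motions with every $H\in(0,1)$ and the Hermite processes of every order. The primitives are required to converge jointly with their innovations and, asymptotically, not to anticipate them. We prove that \eqref{intro1} has exactly one nonanticipating solution in law. This law is also the limit of the laws obtained by delaying the feedback and letting the delay vanish.

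The difficulty is uniqueness. If the $\beta_k$ are proportional, a single time change makes the noise additive. They fail to be proportional as soon as two external sources respond differently to the state. Gronwall's inequality is then of no direct use, since an error $\delta$ in a clock produces an error of order $\delta^H$ in the noise. Even for Brownian $Z_k$ and without reflection, pathwise uniqueness is raised as an open question in Kurtz \cite[Example 3.8]{Ku14}. In the Brownian case one obtains uniqueness in law by passing to an It\^o equation, see Kurtz \cite{Ku80} and Ethier and Kurtz \cite[Chapter 6]{EK}, but a fractional Brownian motion with $H\ne1/2$ is not a semimartingale. We carry out that passage for the innovations of the noise. If $\tau$ is a clock with speed $\beta$, a fractional Brownian motion read on that clock is formally
\[
\int_0^t\bigl(\tau(t)-\tau(s)\bigr)^{H-1/2}\sqrt{\beta(s)}\,dV(s)
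\]
plus a contribution from negative times, where $V$ is a Brownian motion in real time. When $V$ is held fixed, a change of the speed deforms the kernel and no longer shifts a rough path. The integrand is anticipating, but we show that the dependence on $\beta$ is Lipschitz in a localised $L^p$ sense, and that the same holds for all noises in our class. Two solutions can thus be compared by giving them the same $V$, with $Z_k$ that are a priori different.

The heavy traffic theory for generalised Jackson networks goes back to Reiman \cite{Rei}. Limits with state dependent noise were obtained by Yamada \cite{Yam} for models specified by stochastic intensities; see also Mandelbaum and Pats \cite{MP} for Markovian state dependent networks. Time-changed renewal primitives are treated by Atar and Miyazawa \cite{AM} for a single queue with discontinuous speeds, and by Miyazawa \cite{Miy} for networks under Lipschitz type conditions. The limits in these papers are diffusions. Reflected fractional Brownian limits for networks without state dependence appear in Konstantopoulos and Lin \cite{KL}, Majewski \cite{Maj}, and Delgado \cite{Del}. Lee and Puhalskii \cite{LP} allow arbitrary continuous-path limits of the primitives. However, the leading terms of their rates vary only over queue lengths of order $n$, so the limit clocks are deterministic and the state enters the limit through the drift alone. We are not aware of an earlier limit theorem, or uniqueness theorem, with several state dependent clocks and fractional noise.

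Another way of making fractional noise state dependent is to write $\sigma(X)\,dZ$ with a Young or rough integral. For such equations with normal reflection in an orthant, uniqueness holds when $H>1/2$, see Falkowski and S{\l}omi\'nski \cite{FS}, and can fail when $H<1/2$, see Gassiat \cite{Gas}. The equation of that type which self-similarity suggests is not the limit of the networks (Remark \ref{notyoung}). Some restriction on the $Z_k$ is needed in our setting (Remark \ref{counter}). We do not consider discontinuous speeds, mutually dependent $Z_k$, or the steady state, and we do not claim that $X$ is a function of the $Z_k$.

Section \ref{model} describes the network and lists the hypotheses. The two theorems are stated and proved in Section \ref{main}. In Section \ref{example} the hypotheses are checked for three traffic models. The Lipschitz estimate on which uniqueness rests is proved in the appendix.

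We write $\Ra$ for convergence in distribution, with the Skorohod topology on path spaces. A sequence is $\mathbb C$-tight if it is tight and its limit points have continuous paths. The norms of $\R^K$ and $\ell^2$ are both denoted by $|\cdot|$, and the inner product by $\langle\cdot,\cdot\rangle$. The $e_i$ are the unit coordinate vectors, $S=\R_+^K$, and $\|f\|_t=\sup_{0\le s\le t}|f(s)|$. Inequalities between vectors are understood componentwise. The letter $C$ stands for constants that may change from line to line.

\section{The state dependent network with long memory}\label{model}

\subsection{The network structure}

Let $\K=\{1,\ldots,K\}$ and let $\cJ\subseteq\K$ be the nonempty set of stations that receive jobs from outside. The primitives of the $n$-th network are counting processes $N^{A,n}_i$, $i\in\cJ$, and $N^{D,n}_j$, $j\in\K$, and routing sequences $\Phi^n_j=(\Phi^n_{ji},\,i\in\K)$. The counting processes are nondecreasing, right-continuous and $\Z_+$-valued, they start from zero, and the $N^{D,n}_j$ have unit jumps. Of the first $r$ jobs served at station $j$, $\Phi^n_{ji}(r)$ are sent to station $i$. The rates $\lambda^n_i$ and $\mu^n_i$ are bounded nonnegative Borel functions on $S$. The queue lengths satisfy
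\begin{subequations}\label{net}
\begin{align}
Q^n_i(t)&=Q^n_i(0)+A^n_i(t)+\sum_{j=1}^K\Phi^n_{ji}(D^n_j(t))-D^n_i(t),\\
A^n_i(t)&=N^{A,n}_i\Bigl(\int_0^t\lambda^n_i(Q^n(s))\,ds\Bigr),\\
D^n_i(t)&=N^{D,n}_i\Bigl(\int_0^t\mu^n_i(Q^n(s))1_{\{Q^n_i(s)>0\}}\,ds\Bigr),
\end{align}
\end{subequations}
where $Q^n(0)\in\Z_+^K$, and $\lambda^n_i=0$ and $A^n_i=0$ for $i\notin\cJ$. Since the rates are bounded, these equations have a unique solution, which is constructed from one jump to the next.

Let $P=(p_{ij})$ be a substochastic matrix and $R=I-P^{\top}$. Let $b_n\to\infty$ with $b_n/n\to0$, and put
\[
X^n=\frac{Q^n}{b_n},\qquad a^n(x)=\frac{\lambda^n(b_nx)-R\mu^n(b_nx)}{b_n}.
\]
The network has $m=K+|\cJ|$ clocks. Clock $j\le K$ drives the server at station $j$ together with its routing. For this clock we let $\zeta_j=-Re_j$ and
\[
\beta^n_j(x)=\frac{\mu^n_j(b_nx)}{n},\qquad
Z^n_j(u)=\frac{\Phi^n_j(N^{D,n}_j(nu))-N^{D,n}_j(nu)e_j-nu\,\zeta_j}{b_n}.
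\]
Each clock $k>K$ drives the arrivals at one station $i\in\cJ$. For this clock we let $\zeta_k=e_i$ and
\[
\beta^n_k(x)=\frac{\lambda^n_i(b_nx)}{n},\qquad
Z^n_k(u)=\frac{N^{A,n}_i(nu)-nu}{b_n}\,\zeta_k .
\]
Equations \eqref{net} become
\begin{equation}\label{scaled}
X^n(t)=X^n(0)+\int_0^ta^n(X^n(s))\,ds+\sum_{k=1}^mZ^n_k(\tau^n_k(t))+RY^n(t),
\end{equation}
where $Y^n_j(t)=b_n^{-1}\int_0^t\mu^n_j(Q^n(s))1_{\{Q^n_j(s)=0\}}\,ds$ and
\begin{equation}\label{clocks}
\tau^n_k(t)=\int_0^t\beta^n_k(X^n(s))\,ds-\frac{b_n}{n}\,Y^n_k(t),
\end{equation}
the last term being absent for $k>K$.

\subsection{Assumptions on the rates and the primitives}

We first describe the possible limits of the $Z^n_k$. By an \emph{innovation process} we mean a sequence $W=(W_l,\,l\in\NN)$ of independent standard Brownian motions indexed by $\R$, with $W(0)=0$.

\begin{definition}\label{adm}
Let $W$ be an innovation process.
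\begin{itemize}
\item[(i)] A \emph{regular moving average} is the continuous version of
\begin{equation}\label{ma}
Z(u)=\int_{-\infty}^u\langle g(u-v)-g(-v),\,dW(v)\rangle,\qquad u\ge0.
\end{equation}
Here $g:\R\to\ell^2$ vanishes on $(-\infty,0]$ and is continuously differentiable on $(0,\infty)$, and there are $0<h\le h'<1$ and $\eps\in(0,1]$ such that, for $0<r<r'\le2r$,
\begin{equation}\label{kernel}
|g(r)|+r|g'(r)|+r^{1+\eps}\,\frac{|g'(r')-g'(r)|}{(r'-r)^\eps}\le C\,\frac{r^h+r^{h'}}{\sqrt r}.
\end{equation}
\item[(ii)] A \emph{Hermite process} of order $q\in\NN$ and index $H\in(1/2,1)$ is the continuous version of
\begin{equation}\label{herm}
Z(u)=I_q(f_u),\qquad f_u(v_1,\ldots,v_q)=\int_0^u\prod_{l=1}^q(s-v_l)_+^{-\kappa}\,ds,
\end{equation}
where $\kappa=1/2+(1-H)/q$ and $I_q$ is the multiple Wiener--It\^o integral with respect to one component of $W$.
\end{itemize}
A functional $Z=\Psi(W)$ is \emph{admissible} if each of its coordinates is a finite linear combination of processes of these two kinds.
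\end{definition}

By \eqref{kernel}, the process \eqref{ma} is Gaussian with stationary increments and $\E Z(u)^2\le Cu^{2h}$ for $u\le1$, so it does have a continuous version. The kernel $g(r)=r^{H-1/2}e_1$ satisfies \eqref{kernel} for every $H\in(0,1)$ and gives a multiple of fractional Brownian motion. Hermite processes of order $q\ge2$ are not Gaussian. Admissible functionals are causal: $Z(u)$ is a.s.\ a function of $(W(v),\,v\le u)$.

For an $m$-tuple $W=(W_1,\ldots,W_m)$ of $\R^{\NN}$-valued processes and $u\in\R_+^m$, we write
\[
\theta_uW=\bigl(W_k(u_k+v)-W_k(u_k),\ v\ge0,\ k\le m\bigr).
\]
Our conditions are as follows.
\begin{itemize}
\item[(A1)] The matrix $P$ has spectral radius less than one.
\item[(A2)] There is $L\ge1$ such that $L^{-1}\le\beta^n_k(x)\le L$ and $|a^n(x)|\le L(1+|x|)$ for all $n$, $k$ and $x\in S$.
\item[(A3)] There are Lipschitz functions $\beta_k$ and $a$ such that $\beta^n_k\to\beta_k$ and $a^n\to a$ uniformly on compact subsets of $S$.
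\item[(A4)] The probability space of the $n$-th network carries $\R^{\NN}$-valued processes $W^n_k=(W^n_k(u),\,u\in\R)$, right-continuous with left limits, such that
\[
\bigl(X^n(0),(Z^n_k,W^n_k)_{k\le m}\bigr)\Ra\bigl(X_0,(\Psi_k(W_k),W_k)_{k\le m}\bigr).
\]
Here $X_0,W_1,\ldots,W_m$ are independent, the $W_k$ are innovation processes, and the $\Psi_k$ are admissible and $\R^K$-valued.
\item[(A5)] For $u\in\R_+^m$, let $\cF^n_u$ be generated by $X^n(0)$ and by $Z^n_k(v)$ and $W^n_k(v)$ with $v\le u_k$, $k\le m$. For every $u$ and every bounded Lipschitz function $f$ of finitely many of the real variables that make up $\theta_uW^n$,
\[
\lim_{n\to\infty}\ \sup_{A\in\cF^n_u}\bigl|\mathbf{Cov}\bigl(1_A,f(\theta_uW^n)\bigr)\bigr|=0.
\]
\end{itemize}

Condition (A3) is the critical loading condition; it implies that $\sum_k\beta_k(x)\zeta_k=0$. Conditions (A2) and (A3) hold for large $n$, with $a=\tilde\lambda-R\tilde\mu$, if
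\[
\lambda^n(x)=n\lambda(x/b_n)+b_n\tilde\lambda(x/b_n),\qquad
\mu^n(x)=n\mu(x/b_n)+b_n\tilde\mu(x/b_n),
\]
where the four functions are bounded and Lipschitz, $\lambda=R\mu$, and the $\mu_j$ and the $\lambda_i$, $i\in\cJ$, are bounded away from zero. The corresponding leading terms in \cite{LP} are $n\lambda(x/n)$ and $n\mu(x/n)$.

In applications the primitives are causal functions of independent random variables, and $W^n$ consists of the normalised partial sums of those variables. Condition (A5) says that the past of the primitives gives no information about future innovations. It allows that past to be strongly correlated with the future of the primitives themselves.

\section{Main results}\label{main}

Let $\psi$ be an $\R^K$-valued path, right-continuous with left limits, with $\psi(0)\in S$. A pair $(\phi,\eta)$ solves the Skorohod problem for $\psi$ if $\phi=\psi+R\eta$ takes values in $S$, each $\eta_i$ is nondecreasing with $\eta_i(0)=0$, and $\int_0^\infty\phi_i\,d\eta_i=0$. We use the following result of Harrison and Reiman \cite{HR} and Dupuis and Ishii \cite{DI}.

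\begin{proposition}\label{skor}
Under {\rm(A1)}, the Skorohod problem has a unique solution for every $\psi$. The map $\Gamma:\psi\mapsto\phi$ takes continuous paths to continuous paths, and $\|\Gamma(\psi)-\Gamma(\psi')\|_t\le C\|\psi-\psi'\|_t$ for all $t$, with $C$ depending only on $P$.
\end{proposition}

With $Z_k=\Psi_k(W_k)$, equation \eqref{intro1} reads
\begin{equation}\label{limit}
X=\Gamma\Bigl(X(0)+\int_0^\cdot a(X(s))\,ds+\sum_{k=1}^mZ_k\circ\tau_k\Bigr),\qquad
\tau_k(t)=\int_0^t\beta_k(X(s))\,ds.
\end{equation}
For $u\in\R^m_+$, let $T_u=\sup\{t:\tau(t)\le u\}$. Let $\cF_u$ be generated by $T_u$, the stopped path $X(\cdot\wedge T_u)$, and the $W_k(v)$ with $v\le u_k$, $k\le m$. The next definition is a form of the compatibility condition of Kurtz \cite{Ku80,Ku14}.

\begin{definition}\label{sol}
A \emph{nonanticipating solution} is a pair $(X,W)$ on some probability space such that $W_1,\ldots,W_m$ are innovation processes, $X(0),W_1,\ldots,W_m$ are independent, $X$ is continuous and satisfies \eqref{limit} a.s., and $\theta_uW$ is independent of $\cF_u$ for every $u\in\R_+^m$.
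\end{definition}

For $\delta>0$, let $X^\delta$ be the solution of \eqref{limit} with delayed feedback, that is, with $X(s)$ replaced by $X^\delta((s-\delta)^+)$ in the arguments of $a$ and of the $\beta_k$. Its initial value is taken independent of $W$. This process is obtained explicitly, one interval of length $\delta$ at a time, as a function of the initial value and of $Z_1,\ldots,Z_m$.

\begin{theorem}\label{unique}
Let {\rm(A1)} hold. Let $a$ and the $\beta_k$ be Lipschitz, with $L^{-1}\le\beta_k\le L$, and let the $\Psi_k$ be admissible. Then for every initial distribution on $S$ there is a nonanticipating solution of \eqref{limit}, and the law of $(X,W)$ is unique. Moreover, $X^\delta\Ra X$ as $\delta\to0$. In particular, the law of $X$ depends on the $\Psi_k$ only through the laws of the $Z_k$.
\end{theorem}

\begin{theorem}\label{ht}
Under {\rm(A1)--(A5)}, $X^n\Ra X$ as $n\to\infty$, where $X$ is the nonanticipating solution of \eqref{limit} with $X(0)$ distributed as $X_0$.
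\end{theorem}

We begin with the estimate behind uniqueness, which concerns a single clock. Let $(\cG_t)$ be a filtration satisfying the usual conditions, and let $V=(V_l,\,l\in\NN)$ be a sequence of $(\cG_t)$-Brownian motions with $\langle V_l,V_{l'}\rangle=0$ for $l\ne l'$. Let $W^-$ be $\cG_0$-measurable and distributed as the restriction of an innovation process to $(-\infty,0]$. A \emph{speed} is a continuous adapted process $\beta$ with values in $[L^{-1},L]$. Given a speed, define $\tau^\beta$, $W^\beta$ and $Z^\beta$ by setting $W^\beta=W^-$ on $(-\infty,0]$ and
\begin{equation}\label{real}
\begin{gathered}
\tau^\beta(t)=\int_0^t\beta(s)\,ds,\qquad
W^\beta(\tau^\beta(t))=\int_0^t\sqrt{\beta(s)}\,dV(s),\\
Z^\beta(t)=\Psi(W^\beta)(\tau^\beta(t)).
\end{gathered}
\end{equation}
By L\'evy's theorem in the time-changed filtration, $W^\beta$ is an innovation process. Hence $Z^\beta$ is well defined.

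\begin{proposition}\label{key}
Let $\Psi$ be admissible and let $p$ be large enough, depending on $\Psi$. Let $T>0$, let $\beta^1$ and $\beta^2$ be speeds, and put $\Delta(t)=\|\beta^1-\beta^2\|_t$. Then there are stopping times $\sigma_N\le T$, with $\PP(\sigma_N=T)\to1$ as $N\to\infty$, and constants $C_N$ such that
\begin{equation}\label{lip}
\E\bigl\|Z^{\beta^1}-Z^{\beta^2}\bigr\|_\sigma^p\le C_N\,\E\int_0^\sigma\Delta(s)^p\,ds
\end{equation}
for every stopping time $\sigma\le\sigma_N$.
\end{proposition}

The proof is given in the appendix. The next lemma produces nonanticipating solutions, and the one after it puts them in the form \eqref{real}.

\begin{lemma}\label{tight}
Under {\rm(A1)--(A5)}, the sequence $(X^n,W^n)$ is $\mathbb C$-tight and each of its limit points is a nonanticipating solution. Under the hypotheses of Theorem \ref{unique}, the same is true of $(X^\delta,W)$ as $\delta\to0$.
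\end{lemma}

\begin{proof}
By \eqref{scaled},
\[
X^n=\Gamma\Bigl(X^n(0)+\int_0^\cdot a^n(X^n(s))\,ds+\sum_kZ^n_k\circ\tau^n_k\Bigr).
\]
The $\tau^n_k$ are nondecreasing and $L$-Lipschitz. By (A4), the processes $Z^n_k\circ\tau^n_k$ are therefore $\mathbb C$-tight. Proposition \ref{skor}, (A2) and Gronwall's inequality show that $\|X^n\|_t$ is bounded in probability for each $t$, so the drift integrals are $\mathbb C$-tight. It follows that $X^n$ is $\mathbb C$-tight, and so is $Y^n$ because $R$ is invertible. In particular, the last term in \eqref{clocks} tends to zero.

Take a subsequence along which $(X^n,Y^n,\tau^n,Z^n,W^n)\Ra(X,Y,\tau,Z,W)$, and pass to a Skorohod representation. By (A3) and (A4), the limit satisfies \eqref{limit} with $Z_k=\Psi_k(W_k)$, and $X(0),W_1,\ldots,W_m$ are independent.

Fix $u$ and let $T^n_u=\sup\{t:\tau^n(t)\le u\}$. Since every $\tau_k$ is strictly increasing, $T^n_u\to T_u$. Hence $X^n(\cdot\wedge T^n_u)\to X(\cdot\wedge T_u)$. If the primitives of each clock $k$ are frozen at $nu_k$, the recursive construction of the network gives the same $T^n_u$ and the same path on $[0,T^n_u]$. Thus $T^n_u$ and $X^n(\cdot\wedge T^n_u)$ are $\cF^n_u$-measurable. Let $\xi^n$ be a fixed continuous $[0,1]$-valued function of $T^n_u$ and of finitely many values of $X^n(\cdot\wedge T^n_u)$ and of the $W^n_k(\cdot\wedge u_k)$. Since $\xi^n=\int_0^11_{\{\xi^n>r\}}\,dr$, condition (A5) gives $\mathbf{Cov}(\xi^n,f(\theta_uW^n))\to0$. In the limit, $\theta_uW$ is independent of $\cF_u$.

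The same argument applies to $X^\delta$. Its clocks have speeds in $[L^{-1},L]$, which gives $\mathbb C$-tightness, and the delay disappears in the limit because the paths converge locally uniformly. The time at which the clocks leave $[0,u]$ and the path stopped at that time are functions of the initial value and of the $Z_k(\cdot\wedge u_k)$. By causality, they and the $W_k(\cdot\wedge u_k)$ are jointly independent of $\theta_uW$, and this independence passes to the limit.
\end{proof}

\begin{lemma}\label{innov}
Let $(X,W)$ be a nonanticipating solution. Let $(\cG_t)$ be the usual augmentation of the filtration
\[
\cG^0_t=\sigma\bigl(X(s),\,W_k(v\wedge\tau_k(t)):\ s\le t,\ v\in\R,\ k\le m\bigr).
\]
Then the processes
\[
V_{kl}(t)=\int_0^t\beta_k(X(s))^{-1/2}\,dW_{kl}(\tau_k(s)),\qquad k\le m,\ l\in\NN,
\]
are well defined and are mutually orthogonal $(\cG_t)$-Brownian motions. Consequently, $W_k$ is the process $W^\beta$ of \eqref{real} built from $V_k$, from the restriction $W_k^-$ of $W_k$ to $(-\infty,0]$, and from the speed $\beta_k(X)$.
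\end{lemma}

\begin{proof}
Let $M(u)$, $u\in\R^m_+$, be either $W_{kl}(u_k)$ or $W_{kl}(u_k)W_{k'l'}(u_{k'})-u_k1_{\{(k,l)=(k',l')\}}$. By nonanticipation, $\E[M(u^*)\mid\cF_u]=M(u)$ for $u\le u^*$.

Fix $T$, and let all components of $u^*$ be equal to $LT+1$. Let $t\le T$ and $A\in\cG^0_t$. On $\{\tau(t)\le u\}=\{t\le T_u\}$ the generators of $\cG^0_t$ coincide with $\cF_u$-measurable variables. So every event of $\cG^0_t$ that is contained in $\{\tau(t)\le u\}$ belongs to $\cF_u$. Let $\tau^{(j)}$ be $\tau(t)$ rounded up to the lattice $2^{-j}\Z^m$. Then $A\cap\{\tau^{(j)}=u\}\in\cF_u$, and summing over $u$ gives $\E[1_AM(\tau^{(j)})]=\E[1_AM(u^*)]$. By dominated convergence,
\[
M(\tau(t))=\E[M(u^*)\mid\cG^0_t].
\]
Thus the $W_{kl}\circ\tau_k$ are orthogonal continuous martingales with quadratic variations $\tau_k$. They remain so in the augmented filtration, and L\'evy's theorem completes the proof.
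\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{unique} and \ref{ht}]
By Lemma \ref{tight}, existence and both convergence statements follow once uniqueness in law is proved.

Take two nonanticipating solutions with the same initial distribution. For each of them form $\Xi=(X(0),W^-,V)$ as in Lemma \ref{innov}, and let $\Xi_t=(X(0),W^-,V(\cdot\wedge t))$. Since $V$ is independent of $\cG_0$, the law of $\Xi$ is the same for both solutions. Following Yamada and Watanabe \cite{YW}, we sample $\Xi$ and then sample $X^1$ and $X^2$ independently from the two conditional laws given $\Xi$.

For either solution the increments of $V$ after time $t$ are independent of $\cG_t$. Hence the conditional law of $X^i(\cdot\wedge t)$ given $\Xi$ depends only on $\Xi_t$, and so does that of the pair $(X^1,X^2)(\cdot\wedge t)$. Therefore the $V_{kl}$ are orthogonal Brownian motions in the augmented filtration generated by $\Xi_t$ and this pair. Stochastic integrals of continuous adapted processes are limits in probability of Riemann sums, so the conclusion of Lemma \ref{innov} carries over to the new space. That is, for $i=1,2$,
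\[
X^i=\Gamma\Bigl(X(0)+\int_0^\cdot a(X^i(s))\,ds+\sum_{k=1}^mZ_k^{\beta_k(X^i)}\Bigr),
\]
where $Z^\beta_k$ is defined by \eqref{real} from $\Psi_k$, $V_k$ and $W^-_k$.

Fix $T$. By Proposition \ref{skor} and Gronwall's inequality,
\[
\|X^1-X^2\|_t\le C\sum_{k=1}^m\bigl\|Z_k^{\beta_k(X^1)}-Z_k^{\beta_k(X^2)}\bigr\|_t,\qquad t\le T.
\]
Apply Proposition \ref{key} to each $k$ with a common $p$, and let $\sigma_N$ be the smallest of the $m$ stopping times. Put $\varphi(t)=\E\|X^1-X^2\|^p_{t\wedge\sigma_N}$. Then
\[
\varphi(t)\le C\sum_{k=1}^m\E\int_0^{t\wedge\sigma_N}\|\beta_k(X^1)-\beta_k(X^2)\|_s^p\,ds\le C\int_0^t\varphi(s)\,ds .
\]
The middle expression is bounded, because the $\beta_k$ are. So $\varphi=0$. Letting $N\to\infty$ and then $T\to\infty$ gives $X^1=X^2$ a.s. Thus $(X,\Xi)$ has the same law for the two solutions, and by Lemma \ref{innov} so does $(X,W)$.
\end{proof}

\begin{remark}\label{notyoung}
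Let $K=1$, $P=0$, $a=0$, $\beta_1=\beta_2=\beta$ and $X(0)=x>0$, and let $B=Z_1+Z_2$ be a fractional Brownian motion with $H>1/2$. Self-similarity suggests the Young equation $d\tilde X=\beta(\tilde X)^H\,dB+d\tilde Y$ as the limit. This is not correct. Until it reaches zero, $X$ is a time change of $x+B$. So for $r<x$ it leaves $(x-r,x+r)$ at the upper end with probability $1/2$. On the other hand, $F(\tilde X)=F(x)+B$ until $\tilde X$ reaches zero, where $F'=\beta^{-H}$. If $\beta$ is strictly increasing, then $F(x+r)-F(x)<F(x)-F(x-r)$. As $B$ is symmetric and has full support, the corresponding probability for $\tilde X$ exceeds $1/2$.
\end{remark}

\begin{remark}\label{counter}
Theorem \ref{unique} fails for general continuous $Z_k$, even deterministic ones. Let $K=2$, $P=0$, $a=0$ and $X(0)=(2,2)$. Let both clocks of station 1 have speed $1$, and both clocks of station 2 have speed $1+(|x_1-x_2|\wedge1)$. Let the service noises vanish and let the arrival noise at each station be $z(u)=u\sin(u^{-2})$. Since $|z|\le1$, the boundary is not reached, and \eqref{limit} reduces to
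\[
d'(t)=|z(t+d(t))-z(t)|\wedge1,\qquad d(0)=0,
\]
for the difference $d$ of the clocks. One solution is $d=0$. Let $\psi(t)=c\exp(-\int_t^1(|z'(s)|-1)\,ds)$ on $(0,1]$. The integral grows like a positive multiple of $1/t$ as $t\to0$, so $3\psi(t)\le t^5$ if $c>0$ is small. As $|z''|\le6t^{-5}$ on $[t,\infty)$ and $|z'(t)|\le3t^{-2}$, we get $\psi'=\psi(|z'|-1)\le|z(t+\psi)-z(t)|\wedge1$. The maximal solution therefore satisfies $d\ge\psi>0$ on $(0,1]$.
\end{remark}

\section{Generalised Jackson networks with long memory}\label{example}

Throughout this section we assume (A1)--(A3), with the $b_n$ specified in each case. We also assume that the $m$ counting processes, the routing sequences and $Q^n(0)$ are mutually independent, and that $Q^n(0)/b_n\Ra X_0$. The limit theorems for the primitives used below are classical. We go through their proofs because (A4) asks for joint convergence with the innovations.

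First let the counting process of clock $k$ be
\[
N_k(y)=\max\{r:\ v_k(1)+\cdots+v_k(r)\le y\},
\]
where the $v_k(i)$ are the nominal interarrival or service times. We consider two models.
\begin{itemize}
\item[(a)] \emph{Long-range dependence.} The routing decisions are i.i.d.\ with probabilities $p_{ij}$. Each sequence $v_k$ is positive, with mean one and finite variance. It is either i.i.d.\ or of the form
\[
v_k(i)=G_k(\gamma_k(i)),\qquad\gamma_k(i)=\sum_{j\ge0}c_k(j)\,\varepsilon_k(i-j).
\]
Here the $\varepsilon_k(i)$ are i.i.d.\ standard normal, $\sum_jc_k(j)^2=1$, and $c_k(j)\sim\bar c_kj^{-\kappa_k}$ with $\bar c_k>0$ and $\kappa_k\in(1/2,1)$. Let $d_k\mathrm{He}_{q_k}$ be the first nonzero term in the expansion of $G_k-1$ in monic Hermite polynomials, and let $H_k=1-q_k(\kappa_k-1/2)$. We assume that the largest of the $H_k$, denoted by $H$, exceeds $1/2$.
\item[(b)] \emph{Antipersistence.} Let $H\in(0,1/2)$. The routing is deterministic, with $\Phi^n_{ij}(r)-p_{ij}r$ bounded, and
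\[
v_k(i)=1+d_k\sum_{j\ge0}\bigl(c(j)-c(j-1)\bigr)\varepsilon_k(i-j).
\]
Here the $\varepsilon_k(i)$ are i.i.d.\ symmetric signs, $0\le d_k<1/2$, $c(j)=(j+1)^{H-1/2}$ for $j\ge0$, and $c(j)=0$ for $j<0$. Note that $v_k(i)\ge1-2d_k>0$.
\end{itemize}

\begin{cor}\label{jackson}
In either model, with $b_n=n^H$, the processes $Q^n/n^H$ converge in distribution to the nonanticipating solution of \eqref{limit}. In model {\rm(a)}, $Z_k$ is $-d_k\bar c_k^{\,q_k}\zeta_k$ times the Hermite process \eqref{herm} of order $q_k$ and index $H$ if $H_k=H$, and $Z_k=0$ for the other clocks. In model {\rm(b)}, $Z_k$ is $-d_k\zeta_k$ times the fractional Brownian motion with kernel $r^{H-1/2}$.
\end{cor}

\begin{proof}
We check (A4) and (A5), omitting $k$ where possible. Let $U^n(u)=n^{-H}\sum_{1\le i\le nu}(v(i)-1)$. At most the first component of $W^n_k$ is used. The unused components are taken to be independent Brownian motions, independent of everything else.

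In model (a) the convergence of $U^n$ is due to Dobrushin and Major \cite{DM} and Taqqu \cite{Taq}, and we use the kernel method of Surgailis \cite{Sur}. Suppose $H_k=H$. For the $n$-th network we take $\varepsilon(i)=\sqrt n\,(W(i/n)-W((i-1)/n))$ and $W^n=W$, where $W$ is a two-sided Brownian motion. Then, with $c(j)=0$ for $j<0$,
\[
n^{-H}\sum_{1\le i\le nu}\mathrm{He}_q(\gamma(i))=I_q(f^n_u),\qquad
f^n_u(v)=\frac1n\sum_{1\le i\le nu}\ \prod_{l=1}^qn^\kappa c(i-\lceil nv_l\rceil).
\]
If the $v_l$ are distinct, these Riemann sums converge to $\bar c^{\,q}f_u(v)$, because $\kappa<1$. The covariances of $\gamma$ satisfy $r(j)\sim\bar c^{\,2}j^{1-2\kappa}\int_0^\infty(y+y^2)^{-\kappa}dy$. Hence
\[
\int(f^n_u)^2=n^{-2H}\sum_{1\le i,j\le nu}r(i-j)^q\to\bar c^{\,2q}\int f_u^2,
\]
and so $f^n_u\to\bar c^{\,q}f_u$ in $L^2(\R^q)$. The higher Hermite terms contribute to $U^n(u)$ a variance of at most $Cn^{-2H}\sum_{i,j\le nu}|r(i-j)|^{q+1}$, which tends to zero. A sum of $j$ consecutive $v(i)$ has variance $O(j^{2H})$, and $2H>1$, so $U^n$ is $\mathbb C$-tight by Kolmogorov's criterion. Thus $U^n\to d\,\bar c^{\,q}I_q(f_\cdot)$ locally uniformly in probability. For the other clocks the variance is $O(j^{2H'})$ with some $H'\in(1/2,H)$, and the same criterion gives $U^n\to0$. For those that are not i.i.d.\ we realise the $\varepsilon(i)$ in the same way.

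In model (b), cf.\ Davydov \cite{Dav}, let $W^n$ vanish at $0$ and jump by $\varepsilon(i)/\sqrt n$ at $i/n$, $i\in\Z$. Then
\[
U^n(u)=d\int n^{1/2-H}\bigl(c(\lfloor nu\rfloor-\lceil nv\rceil)-c(-\lceil nv\rceil)\bigr)\,dW^n(v).
\]
By dominated convergence, the integrand converges in $L^2(\R)$ to $(u-v)_+^{H-1/2}-(-v)_+^{H-1/2}$. The coefficients of the individual $\varepsilon(i)$ are $O(n^{-H})$, so Lindeberg's theorem gives the joint convergence of the finite-dimensional distributions of $(U^n,W^n)$. Khinchin's inequality gives $\E|U^n(u)-U^n(u')|^p\le C|u-u'|^{pH}$ for $u,u'\in\Z_+/n$ and every $p$, whence $\mathbb C$-tightness.

In both models it follows that $N(nu)/n\to u$ and that
\[
\bigl|N(nu)-nu+n^HU^n(N(nu)/n)\bigr|\le v(N(nu)+1)=o(n^H),
\]
locally uniformly in probability. The fluctuations of the routing are of order $\sqrt n$ in (a) and bounded in (b), so they are $o(n^H)$. Hence $Z^n_k+U^n_k\zeta_k\to0$, and (A4) holds.

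For (A5), fix $u$ and $\delta>0$, and let $u'=(u_k+\delta)_{k\le m}$. Let $E_n$ be the event that $\sum_{1\le i\le nu'_k}v_k(i)>nu_k$ for all $k$. Then $\PP(E_n)\to1$. On $E_n$, the path of $N_k$ on $[0,nu_k]$ is determined by the $v_k(i)$ with $i\le nu_k'$. So for $A\in\cF^n_u$ the event $A\cap E_n$ is independent of $\theta_{u'}W^n$. Since $\E|f(\theta_uW^n)-f(\theta_{u'}W^n)|\le C(\delta+1/n)^{1/2}$, the covariance in (A5) is at most $C\PP(E_n^c)+C(\delta+1/n)^{1/2}$ in absolute value. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

The third model is the infinite source Poisson model in the fast growth regime of Mikosch, Resnick, Rootz\'en, and Stegeman \cite{MRRS}. Let the session lengths be i.i.d.\ with mean $\bar x$, and let the probability that a length exceeds $x$ be asymptotic to $x^{-\alpha}$, where $1<\alpha<2$. Let $t_n\to\infty$ with $t_n^\alpha/n\to0$. At each $i\in\cJ$, sessions start according to a Poisson process on $\R$ of rate $n/(\bar xt_n)$, and each active session produces traffic at unit rate. Let $N^{A,n}_i(nu)$ be the integer part of the traffic produced during $[0,t_nu]$. The feedback thus slows down or speeds up the whole source. The service times are positive and i.i.d.\ with mean one and finite variance, and the routing is i.i.d.\ with probabilities $p_{ij}$; neither depends on $n$.

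\begin{cor}\label{sessions}
With $b_n=(nt_n^{2-\alpha}/\bar x)^{1/2}$, the processes $Q^n/b_n$ converge in distribution to the nonanticipating solution of \eqref{limit}. Here $Z_k=0$ for $k\le K$, and $Z_k=B_k\zeta_k$ for $k>K$, where the $B_k$ are independent fractional Brownian motions with $H=(3-\alpha)/2$ and
\[
\E B_k(1)^2=\frac{2}{(\alpha-1)(2-\alpha)(3-\alpha)}.
\]
\end{cor}

\begin{proof}
We have $b_n/n\to0$ and $b_n/\sqrt n\to\infty$. So $Z^n_k\to0$ for $k\le K$, and for these clocks we let the $W^n_k$ be innovation processes independent of everything else.

For an arrival clock we use the white noise representation of Kaj and Taqqu \cite{KT}. Divide the starting times and the lengths of the sessions by $t_n$. The resulting points $(s,x)$ form a Poisson measure with intensity $c_n\,ds\,\nu_n(dx)$, where $c_n=nt_n^{-\alpha}/\bar x\to\infty$, $\nu_n(x,\infty)\le Cx^{-\alpha}$, and $\nu_n(x,\infty)\to x^{-\alpha}=:\nu(x,\infty)$. Let $\Pi^n(\phi)$ be $c_n^{-1/2}$ times the compensated integral of $\phi$. Then
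\[
\frac{N^{A,n}_i(nu)-nu}{b_n}=\Pi^n(\phi_u)+O(1/b_n),\qquad
\phi_u(s,x)=g(u-s)(x)-g(-s)(x),
\]
where $g(r)(x)=r^+\wedge x$. Identify $L^2(\nu)$ with $\ell^2$ by means of an orthonormal basis $(\psi_l)$ of continuous functions with compact supports in $(0,\infty)$. Let $W^n_l$ vanish at $0$ and have increments $\Pi^n(1_{(v,v']}\otimes\psi_l)$.

Let $\phi$ and $\phi'$ be any two of the integrands just introduced. They are bounded, and the function $x\mapsto\int\phi\phi'\,ds$ is continuous and $O(x\wedge x^2)$. So the covariances converge to $\int\phi\phi'\,ds\,d\nu$. As $c_n\to\infty$, expanding the characteristic functions shows that the finite-dimensional distributions converge jointly to those of a Gaussian white noise with intensity $ds\,\nu(dx)$. The $W^n_l$ have stationary independent increments, so they converge as processes. The continuous processes $u\mapsto\Pi^n(\phi_u)$ are tight, since their increments have variance at most $C|u-u'|^{3-\alpha}$. The limit is \eqref{ma} with the present $g$, and its variance at $u$ is $2\int_0^u(u-r)r^{1-\alpha}(\alpha-1)^{-1}dr$.

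In $L^2(\nu)$ we have $|g(r)|=Cr^{1-\alpha/2}$, $g'(r)=1_{(r,\infty)}$, $|g'(r)|^2=r^{-\alpha}$, and $|g'(r')-g'(r)|^2=r^{-\alpha}-(r')^{-\alpha}$. So \eqref{kernel} holds with $h=h'=H$ and $\eps=1/2$, which proves (A4). Finally, $Z^n_k$ on $[0,u_k]$ involves only the sessions with $s\le u_k$. Hence the covariances in (A5) vanish.
\end{proof}

\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We prove Proposition \ref{key}. Its conclusion is preserved under linear combinations, so it is enough to treat the two kinds of processes in Definition \ref{adm}. We write $\tau^i$ and $W^i$ for $\tau^{\beta^i}$ and $W^{\beta^i}$, and put
\[
\cD=\E\int_0^\sigma\Delta(s)^p\,ds .
\]
Constants may depend on $\Psi$, $L$, $T$ and $p$. They do not depend on $\sigma$ or on the scale parameters $\rho$ and $z$ below.

\begin{lemmaA}
Let $p\ge2$, $p\eps>1$ and $c,\rho>0$, and let $I\subset\R_+$ be an interval of length at most $c\rho$. For $y\in[0,c]$, let $\phi(s,y)$ be progressively measurable and $\ell^2$-valued. Suppose that $|\phi(s,y)|\le\eta(s)$ and $|\phi(s,y)-\phi(s,y')|\le\eta(s)|y-y'|^\eps$, where $\eta$ is a bounded process. Then
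\[
F(t,y)=\rho^{-1/2}\int_{I\cap[0,t]}\langle\phi(s,y),dV(s)\rangle
\]
has a jointly continuous version, and for every stopping time $\sigma$,
\[
\E\sup_{t\le\sigma,\ y\in[0,c]}|F(t,y)|^p\le\frac{C(c,p,\eps)}{\rho}\,\E\int_{I\cap[0,\sigma]}\eta(s)^p\,ds .
\]
\end{lemmaA}

\begin{proof}
Let $A=\rho^{-1}\E\int_{I\cap[0,\sigma]}\eta^p\,ds$. The Burkholder--Davis--Gundy and H\"older inequalities give $\E\|F(\cdot,y)\|_\sigma^p\le CA$ and $\E\|F(\cdot,y)-F(\cdot,y')\|_\sigma^p\le CA|y-y'|^{p\eps}$. Apply Kolmogorov's continuity theorem to the path-valued process $y\mapsto F(\cdot\wedge\sigma,y)$. The choice $\sigma=\infty$ gives the continuous version.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{key} for regular moving averages]
Let $p>\max(2/h,1/\eps)$.

\emph{Step 1. Decomposition into scales.} Choose a smooth function $\chi$, supported in $(1/2,2)$, with $\sum_{j\in\Z}\chi(2^jr)=1$ for $r>0$. Let $\rho$ run over the integer powers of $2$ that do not exceed $2LT$, and put
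\[
g_\rho(y)=\rho^{1/2-h}g(\rho y)\chi(y).
\]
By \eqref{kernel}, $g_\rho$, $g_\rho'$ and the $\eps$-H\"older constant of $g'_\rho$ are bounded uniformly in $\rho$. For $u\le LT$,
\begin{equation}\label{decomp}
\Psi(W^i)(u)=Z_-(u)+\sum_\rho\rho^hZ^i_\rho(u),
\end{equation}
where
\begin{align*}
Z_-(u)&=\int_{-\infty}^0\langle g(u-v)-g(-v),dW^-(v)\rangle,\\
Z^i_\rho(u)&=\rho^{-1/2}\int_0^\infty\Bigl\langle g_\rho\Bigl(\frac{u-v}\rho\Bigr),dW^i(v)\Bigr\rangle .
\end{align*}
Cover $[0,LT]$ by $O(1/\rho)$ intervals of length $\rho$ and apply Lemma A to each, with $W^i$ in place of $V$. This gives $\E\|Z^i_\rho\|_{LT}^p\le C/\rho$. So the series converges uniformly, and a.s.\ \eqref{decomp} holds for all $u\le LT$.

\emph{Step 2. The past.} For $u>0$, let $Z_-'(u)=\int_{-\infty}^0\langle g'(u-v),dW^-(v)\rangle$. By \eqref{kernel}, for $u,u'\in[\rho,2\rho]$,
\[
\E Z'_-(u)^2\le C\rho^{2h-2},\qquad
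\E\bigl(Z'_-(u)-Z'_-(u')\bigr)^2\le C\rho^{2h-2}\bigl(|u-u'|/\rho\bigr)^{2\eps}.
\]
Being Gaussian, $Z'_-$ has a continuous version with $\E\sup_{[\rho,2\rho]}|Z'_-|\le C\rho^{h-1}$. By Fubini's theorem it is the derivative of $Z_-$. Summing over $\rho$ shows that the $\cG_0$-measurable variable $\Theta_-=\sup_{0<u\le LT}u^{1-h/2}|Z'_-(u)|$ is finite a.s. Since $\tau^i(t)\ge t/L$ and $h/2>1/p$, we have for $0<t\le T$
\begin{equation}\label{past}
|Z_-(\tau^1(t))-Z_-(\tau^2(t))|\le C\Theta_-t^{h/2-1}\int_0^t\Delta\,ds\le C\Theta_-\Bigl(\int_0^t\Delta^p\,ds\Bigr)^{1/p}.
\end{equation}

\emph{Step 3. One scale in real time.} Fix $\rho$. For each integer $j$ with $0\le j\rho\le T$, let $s_j=(j-2L)^+\rho$ and $I_j=[s_j,(j+1)\rho]$. There are at most $C/\rho$ such intervals, and each point lies in at most $2L+2$ of them. For $s\in I_j$, put
\[
y^i_j(s)=\frac{\tau^i(s)-\tau^i(s_j)}{\rho}\in[0,c],\qquad c=L(2L+1).
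\]
For $y\in[0,c]$, let
\[
F^i_j(t,y)=\rho^{-1/2}\int_{I_j\cap[0,t]}\sqrt{\beta^i(s)}\,\bigl\langle g_\rho(y-y^i_j(s)),dV(s)\bigr\rangle .
\]
For fixed $y$ this is an It\^o integral, and we take the version given by Lemma A. We claim that
\begin{equation}\label{subst}
Z^i_\rho(\tau^i(t))=F^i_j(t,y^i_j(t)),\qquad j\rho\le t\le(j+1)\rho .
\end{equation}
Suppose first that $g_\rho$ has finitely many nonzero components. Integration by parts gives, a.s.\ for all $u$,
\[
Z^i_\rho(u)=\rho^{-3/2}\int_0^u\Bigl\langle g'_\rho\Bigl(\frac{u-v}\rho\Bigr),W^i(v)\Bigr\rangle\,dv,
\]
and, a.s.\ for all $y$ and all $t\in I_j$,
\begin{multline*}
F^i_j(t,y)=\rho^{-1/2}\bigl\langle g_\rho(y-y^i_j(s)),W^i(\tau^i(s))\bigr\rangle\Big|_{s=s_j}^{s=t}\\
+\rho^{-3/2}\int_{s_j}^t\bigl\langle g'_\rho(y-y^i_j(s)),W^i(\tau^i(s))\bigr\rangle\beta^i(s)\,ds .
\end{multline*}
Take $t\ge j\rho$, $u=\tau^i(t)$ and $y=y^i_j(t)$. Either $s_j=0$, or $t-s_j\ge2L\rho$ and so $y\ge2$. In both cases the boundary terms vanish, and the values $v<\tau^i(s_j)$ do not contribute to $Z^i_\rho(u)$. The substitution $v=\tau^i(s)$ now gives \eqref{subst}. In general, the projections of $g_\rho$ and $g'_\rho$ on the first $d$ coordinates converge uniformly as $d\to\infty$, because these functions have compact ranges. By Lemma A the corresponding processes $Z^i_\rho$ and fields $F^i_j$ converge locally uniformly in probability. This proves the claim.

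\emph{Step 4. Comparison of the two speeds.} By the stochastic Fubini theorem, $\partial_yF^1_j$ exists and is given by the same integral with $g'_\rho$ in place of $g_\rho$. Let
\[
\Theta_\rho(t)=\max_j\sup_{s\le t,\ y\le c}|\partial_yF^1_j(s,y)|,\qquad
\Upsilon_\rho=\max_j\sup_{s\le\sigma,\ y\le c}|F^1_j(s,y)-F^2_j(s,y)|.
\]
The process $\Theta_\rho$ is continuous and adapted, and Lemma A with constant $\eta$ gives $\E\Theta_\rho(T)^p\le C/\rho$. For $s\in I_j$ we have $|y^1_j(s)-y^2_j(s)|\le\rho^{-1}\int_{s_j}^s\Delta$, and therefore
\begin{equation}\label{ybounds}
|y^1_j(s)-y^2_j(s)|\le C\Delta(s),\qquad
|y^1_j(s)-y^2_j(s)|\le C\rho^{-1/p}\Bigl(\int_0^s\Delta^p\Bigr)^{1/p}.
\end{equation}
The function $g_\rho'$ is bounded and $\eps$-H\"older, and $|\sqrt{\beta^1}-\sqrt{\beta^2}|\le C\Delta$. By the first bound in \eqref{ybounds}, the integrand of $F^1_j-F^2_j$ thus satisfies the hypotheses of Lemma A with $\eta=C\Delta$. Summing over $j$, we obtain
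\begin{equation}\label{ups}
\E\Upsilon_\rho^p\le C\cD/\rho .
\end{equation}
By \eqref{subst} and the second bound in \eqref{ybounds},
\begin{equation}\label{onescale}
\|Z^1_\rho\circ\tau^1-Z^2_\rho\circ\tau^2\|_\sigma\le C\rho^{-1/p}\Theta_\rho(\sigma)\Bigl(\int_0^\sigma\Delta^p\Bigr)^{1/p}+\Upsilon_\rho .
\end{equation}

Let $\Theta=\Theta_-+\sum_\rho\rho^{h-1/p}\Theta_\rho$. As $\sum_\rho\rho^{h-2/p}<\infty$, the series converges uniformly on $[0,T]$ a.s. So $\Theta$ is finite, continuous, nondecreasing and adapted. Put $\sigma_N=\inf\{t:\Theta(t)\ge N\}\wedge T$. If $\sigma\le\sigma_N$, then $\Theta(\sigma)\le N$ on $\{\sigma>0\}$. By \eqref{decomp}, \eqref{past} and \eqref{onescale},
\[
\|Z^{\beta^1}-Z^{\beta^2}\|_\sigma\le CN\Bigl(\int_0^\sigma\Delta^p\Bigr)^{1/p}+\sum_\rho\rho^h\Upsilon_\rho .
\]
Minkowski's inequality and \eqref{ups} yield \eqref{lip}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{key} for Hermite processes]
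Here $W$ and $V$ denote the relevant scalar components. Let $p\ge2$ and $\gamma=(1-H)/q$, so that $\kappa=1/2+\gamma$ and $\gamma<1/(2q)$. Choose $\eps\in(0,\gamma)$ with $\gamma+\eps<1/(2q)$. We express the process through Ornstein--Uhlenbeck processes, as Carmona and Coutin \cite{CC} did for fractional Brownian motion.

\emph{Step 1. Representation.} For $z>0$, let
\[
\xi_z(u)=\sqrt{2z}\int_{-\infty}^ue^{-z(u-v)}\,dW(v)=\sqrt{2z}\,z\int_0^\infty e^{-zr}\bigl(W(u)-W(u-r)\bigr)\,dr .
\]
These processes are jointly stationary and have unit variance. Put $w(z)=z^\eps+z^{-\eps}$ and
\[
\Theta_W(u)=1+\sup_{0\le u'\le u,\ r>0}\frac{|W(u')-W(u'-r)|}{r^{1/2-\eps}+r^{1/2+\eps}} .
\]
The ratio tends to zero as $r\to0$ or $r\to\infty$, locally uniformly in $u'$. So $\Theta_W$ is finite and continuous, and it has all moments by Fernique's theorem. The second formula for $\xi_z$ gives
\begin{equation}\label{xibound}
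|\xi_z(u)|\le C\,\Theta_W(u)\,w(z).
\end{equation}

For $\mathbf z=(z_1,\ldots,z_q)$, let $\Lambda=z_1+\cdots+z_q$ and $w(\mathbf z)=\prod_lw(z_l)$. Let $U_{\mathbf z}(u)$ be the Wick product of $\xi_{z_1}(u),\ldots,\xi_{z_q}(u)$, that is, $I_q$ of the tensor product of their kernels. It is a polynomial in these variables, of degree at most one in each. Its coefficients do not depend on $u$ and are bounded in terms of $q$. Writing $e^{\Lambda u}U_{\mathbf z}(u)$ as a sum of iterated It\^o integrals, we find
\[
dU_{\mathbf z}=-\Lambda U_{\mathbf z}\,du+\sum_{l=1}^q\sqrt{2z_l}\,U_{\mathbf z\setminus l}\,dW,
\]
where $\mathbf z\setminus l$ omits $z_l$ and the empty product is $1$. Hence
\begin{equation}\label{J}
J_{\mathbf z}(u):=\int_0^uU_{\mathbf z}(v)\,dv=\frac1\Lambda\Bigl(U_{\mathbf z}(0)-U_{\mathbf z}(u)+\sum_{l=1}^q\sqrt{2z_l}\int_0^uU_{\mathbf z\setminus l}\,dW\Bigr).
\end{equation}
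Use the first expression for $\Lambda\le1$ and the second for $\Lambda>1$. By \eqref{xibound} and Doob's inequality, the $L^2$ norm of $\|J_{\mathbf z}\|_{LT}$ is at most $Cw(\mathbf z)(1\wedge\Lambda^{-1/2})$. Let $\pi(d\mathbf z)=\prod_lz_l^{\gamma-1}dz_l$. Since $1\wedge\Lambda^{-1/2}\le\prod_l(1\wedge z_l^{-1/(2q)})$, the choice of $\eps$ gives
\begin{equation}\label{integrable}
\int_{(0,\infty)^q}w(\mathbf z)(1\wedge\Lambda^{-1/2})\,\pi(d\mathbf z)<\infty .
\end{equation}
Now $r^{-\kappa}$ is a constant multiple of $\int_0^\infty\sqrt{2z}\,e^{-zr}z^{\gamma-1}dz$. By \eqref{integrable} and Fubini's theorem, there is a constant $c_0$ such that a.s., for all $u\le LT$,
\begin{equation}\label{rep}
I_q(f_u)=c_0\int J_{\mathbf z}(u)\,\pi(d\mathbf z).
\end{equation}

\emph{Step 2. One mode.} Let $\hat\xi^i_z$, $\hat U^i_{\mathbf z}$ and $\hat J^i_{\mathbf z}$ be the above processes built from $W^i$ and composed with $\tau^i$. Put
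\[
\sigma_N=\inf\bigl\{t:\ \Theta_{W^1}(\tau^1(t))+\Theta_{W^2}(\tau^2(t))\ge N\bigr\}\wedge T,
\]
and let $\sigma\le\sigma_N$. From now on constants may depend on $N$. By \eqref{xibound}, $|\hat\xi^i_z|\le Cw(z)$ and $|\hat U^i_{\mathbf z}|\le Cw(\mathbf z)$ on $(0,\sigma]$. By \eqref{real},
\[
d\hat\xi^i_z=-z\beta^i\hat\xi^i_z\,dt+\sqrt{2z\beta^i}\,dV .
\]
The difference $\delta=\hat\xi^1_z-\hat\xi^2_z$ starts from zero and satisfies
\[
d\delta=-z\beta^1\delta\,dt-z(\beta^1-\beta^2)\hat\xi^2_z\,dt+\sqrt{2z}\bigl(\sqrt{\beta^1}-\sqrt{\beta^2}\bigr)\,dV .
\]
It\^o's formula and Young's inequality give, for $t\le\sigma$,
\[
|\delta(t)|^p+\frac zL\int_0^t|\delta|^p\,ds\le Cz\,w(z)^p\int_0^t\Delta^p\,ds+M(t),
\]
where $M$ is a martingale with $M(0)=0$ and $d\langle M\rangle\le Cz|\delta|^{2p-2}\Delta^2\,dt$. Taking expectations proves the first inequality in
\begin{equation}\label{mode}
\E\int_0^\sigma|\delta|^p\,ds\le Cw(z)^p\cD,\qquad\E\|\delta\|^p_\sigma\le Cz\,w(z)^p\cD .
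\end{equation}
For the second, the Burkholder--Davis--Gundy and Young inequalities give
\[
\E\|M\|_\sigma\le\tfrac12\E\|\delta\|_\sigma^p+Cz\,\E\int_0^\sigma(|\delta|^p+\Delta^p)\,ds .
\]
As $\delta$ is bounded on $[0,\sigma]$, the first term on the right can be absorbed, and the second inequality follows from the first.

\emph{Step 3. Conclusion.} On $[0,\sigma]$,
\[
|\hat U^1_{\mathbf z}-\hat U^2_{\mathbf z}|\le Cw(\mathbf z)\sum_l\frac{|\hat\xi^1_{z_l}-\hat\xi^2_{z_l}|}{w(z_l)}.
\]
So \eqref{mode} implies
\begin{equation}\label{Udiff}
\E\int_0^\sigma|\hat U^1_{\mathbf z}-\hat U^2_{\mathbf z}|^p\,ds\le Cw(\mathbf z)^p\cD,\qquad
\E\|\hat U^1_{\mathbf z}-\hat U^2_{\mathbf z}\|_\sigma^p\le C\Lambda\,w(\mathbf z)^p\cD .
\end{equation}
Since $w\ge1$, the same bounds hold with $\mathbf z\setminus l$ on the left-hand sides. In real time, \eqref{J} becomes
\[
\hat J^i_{\mathbf z}(t)=\int_0^t\hat U^i_{\mathbf z}\beta^i\,ds
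=\frac1\Lambda\Bigl(\hat U^i_{\mathbf z}(0)-\hat U^i_{\mathbf z}(t)+\sum_{l=1}^q\sqrt{2z_l}\int_0^t\hat U^i_{\mathbf z\setminus l}\sqrt{\beta^i}\,dV\Bigr),
\]
and $\hat U^1_{\mathbf z}(0)=\hat U^2_{\mathbf z}(0)$. By \eqref{Udiff}, the first expression bounds the $L^p$ norm of $\|\hat J^1_{\mathbf z}-\hat J^2_{\mathbf z}\|_\sigma$ by $Cw(\mathbf z)\cD^{1/p}$. With the Burkholder--Davis--Gundy inequality, the second bounds it by $Cw(\mathbf z)\Lambda^{-1}(\Lambda^{1/p}+\Lambda^{1/2})\cD^{1/p}$. Hence
\[
\bigl(\E\|\hat J^1_{\mathbf z}-\hat J^2_{\mathbf z}\|_\sigma^p\bigr)^{1/p}\le Cw(\mathbf z)(1\wedge\Lambda^{-1/2})\,\cD^{1/p}.
\]
Minkowski's inequality, \eqref{rep} and \eqref{integrable} yield \eqref{lip}.
\end{proof}

\end{document}
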